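# Sharp Lipschitz Bounds for the Pseudospectral Abscissa and Pseudospectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gürbüzbalaban and Overton showed that the ε-pseudospectral abscissa $\alpha_\varepsilon$ and radius $\rho_\varepsilon$ are locally Lipschitz for every $\varepsilon>0$. We study how large the Lipschitz constants can be. If the numerical abscissa of a matrix $A$ exceeds $\alpha_\varepsilon(A)$ by at most $\varepsilon\cosh\theta$, where $\theta>0$, then the Lipschitz modulus of $\alpha_\varepsilon$ at $A$ is at most
$$\frac{\sinh\theta\cosh\theta-\theta}{\theta\cosh\theta-\sinh\theta}.$$
For every $\theta$, no smaller constant is valid for matrices of all orders. For contractions with $\rho_\varepsilon(A)+\varepsilon<1$ we prove an analogous bound for $\rho_\varepsilon$, with equality at every nilpotent Jordan block. Jordan blocks are not the worst case when the order $n\ge2$ is fixed. As $\varepsilon\to0$, the largest modulus of either function on the unit ball is asymptotic to $n^{-1}(2/\varepsilon)^{1-1/n}$, which is $2^{1-1/n}$ times the Jordan block value.

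**Key words.** pseudospectral abscissa, pseudospectral radius, Lipschitz modulus, resolvent-critical point, operator monotone function, Chebyshev polynomial

**AMS subject classifications.** 15A18, 15A60, 47A63, 49J52, 93D09

## 1. Introduction

All norms are Euclidean or spectral, and $\sigma_n$ denotes the smallest singular value. For $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, the eigenvalues of the matrices within distance $\varepsilon$ of $A$ make up the pseudospectrum [TE05]
$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_n(A-zI)\le\varepsilon\}.$$
Robust stability in continuous and discrete time is measured by
$$\alpha_\varepsilon(A)=\max_{z\in\Lambda_\varepsilon(A)}\operatorname{Re}z,\qquad \rho_\varepsilon(A)=\max_{z\in\Lambda_\varepsilon(A)}|z|.$$
Both functions are jointly continuous in $\varepsilon$ and $A$. We are interested in their Lipschitz moduli, where
$$\operatorname{lip}f(A)=\limsup_{B,B'\to A,\ B\ne B'}\frac{|f(B)-f(B')|}{\|B-B'\|}.$$

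Burke, Lewis, and Overton [BLO03] proved that $\operatorname{lip}\alpha_\varepsilon(A)$ is finite when $A$ is nonderogatory and $\varepsilon$ is small. Lewis and Pang [LP08] reduced the general case to the conjecture that rightmost points of $\Lambda_\varepsilon(A)$ are never resolvent-critical. Gürbüzbalaban and Overton [GO12] proved the conjecture and its analogue for the radius, so both moduli are always finite. Their argument gives no bound on either.

For each fixed $A$, the moduli are $o(1/\varepsilon)$ as $\varepsilon\to0$ [LP09, Theorem 5.3], but that result asserts no uniformity in $A$. The recent local growth estimates for the resolvent norm in [CGJ26] also have constants depending on the operator and the point.

We give a sharp quantitative form of the theorem of [GO12]. Let $\omega(A)=\lambda_{\max}((A+A^*)/2)$ be the numerical abscissa, and set
$$L(\theta)=\frac{\sinh\theta\cosh\theta-\theta}{\theta\cosh\theta-\sinh\theta}\quad(\theta>0),\qquad L(0)=\lim_{\theta\downarrow0}L(\theta)=2.$$
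Theorem 3.5 says that, for $\theta\ge0$,
$$\omega(A)-\alpha_\varepsilon(A)\le\varepsilon\cosh\theta\quad\Longrightarrow\quad \alpha_\varepsilon(B)\le\alpha_\varepsilon(A)+L(\theta)\|B-A\|\ \text{ for all }B,$$
and that $L(\theta)$ is the best constant independent of $n$. Corollary 3.3 gives the corresponding modulus bound for the radius. Both results come from a comparison theorem, which turns a bound on the pseudospectral radius of a contraction at one value of $\varepsilon$ into bounds at larger values.

We then consider the largest moduli over $n\times n$ matrices of norm at most one. Theorem 3.7 determines them within an absolute factor for all $n$ and all $\varepsilon\le1/e$. It also gives their exact asymptotics as $\varepsilon\to0$ with $n$ fixed. The upper bounds on the order of magnitude need only the classical three-lines theorem, so the main work lies in the exact constants.

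Our extremal sequence for $L(\theta)$, $\theta>0$, is a discretization of differentiation on an interval, up to a shift. That operator is also extremal for a different problem, the passage from resolvent bounds to semigroup bounds [Wei21, HSV24], where a scalar Riccati equation plays a central role. The polynomial inequality behind Theorem 3.7 adapts an argument of Deift and Simon [DS83].

## 2. Previous results and notation

We write $J_n$ for the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. A contraction is a matrix of norm at most one. The symbols $\prec,\preceq$ refer to the usual order on Hermitian matrices.

Let $f$ stand for $\alpha$ or $\rho$. If $f_\varepsilon(A)$ is attained at $z$, then $\sigma_n(A-zI)=\varepsilon$, so there are unit vectors $u,v$ with
$$(A-zI)v=\varepsilon u,\qquad (A-zI)^*u=\varepsilon v. \tag{2.1}$$
Let $c_f(A,\varepsilon)$ be the minimum of $|v^*u|$ over all such triples $(z,u,v)$. The point $z$ is resolvent-critical when some pair satisfying (2.1) has $v^*u=0$. Thus [GO12, Corollary 3.2] is the statement that $c_f(A,\varepsilon)>0$.

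The link between $v^*u$ and Lipschitz behavior is due to [BLO03, LP08]. We include a proof of the version we use, with the convention $1/0=\infty$.

**Lemma 2.1.** *For every $A$ and $\varepsilon>0$,*
$$\operatorname{lip}f_\varepsilon(A)=\frac1{c_f(A,\varepsilon)}\le\liminf_{\delta\downarrow0}\frac{f_{\varepsilon+\delta}(A)-f_\varepsilon(A)}{\delta}.$$

*Proof.* Put $c=c_f(A,\varepsilon)$. From (2.1),
$$\|(A-\zeta I)v\|^2=\varepsilon^2-2\varepsilon\operatorname{Re}\big(\overline{(\zeta-z)}\,v^*u\big)+|\zeta-z|^2. \tag{2.2}$$
Take a minimizing triple. Let $\zeta=z+t$ for the abscissa, or $\zeta=z+tz/|z|$ for the radius. For any $c'>c$ and small $t>0$, (2.2) gives $f_{\varepsilon+c't}(A)\ge f_\varepsilon(A)+t$. This proves the stated inequality. It also gives $\operatorname{lip}f_\varepsilon(A)\ge1/c$, because
$$f_{\varepsilon+\delta}(A)=\max_{\|B-A\|\le\delta}f_\varepsilon(B). \tag{2.3}$$

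Conversely, let $0<c'<c$. By compactness and continuity, $c_f(B,\varepsilon)>c'$ for all $B$ in a ball about $A$. Take a triple $(z,u,v)$ for such a $B$, and put $\zeta=z+(t/c')\,v^*u/|v^*u|$. If $\|\Delta\|=1$, then (2.2) for $B$ gives $\|(B+t\Delta-\zeta I)v\|\le\varepsilon$ for small $t>0$. Hence
$$f_\varepsilon(B+t\Delta)\ge f_\varepsilon(B)-t/c'.$$
The continuous function $f_\varepsilon$ therefore has lower right Dini derivative at least $-1/c'$ along every unit-speed segment in the ball. It follows that $f_\varepsilon$ is $(1/c')$-Lipschitz there. ∎

In particular, both moduli are unchanged when $A$ and $\varepsilon$ are multiplied by the same positive number.

Next we recall the strict bounded real lemma in discrete time [GA94]. It states that $\mathcal A$ has spectral radius less than one and $\max_{|z|=1}\|\mathcal C(zI-\mathcal A)^{-1}\mathcal B\|<1$ if and only if some $Q\succ0$ satisfies
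$$(\mathcal Ax+\mathcal Bw)^*Q(\mathcal Ax+\mathcal Bw)-x^*Qx+\|\mathcal Cx\|^2-\|w\|^2<0\quad\text{for all }(x,w)\ne0.$$

**Lemma 2.2.** *Let $\varepsilon,r>0$. Then $\rho_\varepsilon(A)<r$ if and only if some $X\succ0$ satisfies*
$$A^*XA\prec r^2X(I+X)^{-1}-\varepsilon^2I.$$

*Proof.* Take $\mathcal A=A/r$, $\mathcal B=I/r$, and $\mathcal C=\varepsilon I$. By the maximum principle, the first condition of the bounded real lemma is equivalent to $\rho_\varepsilon(A)<r$. With $Q=r^2P$ and $y=Ax+w$, the second condition reads
$$y^*Py-\|y-Ax\|^2<x^*(r^2P-\varepsilon^2I)x\quad\text{for all }(x,y)\ne0.$$
For $x=0$ this says $P\prec I$. In that case the maximum of the left side over $y$ is $x^*A^*XAx$, where $X=P(I-P)^{-1}$. Finally, $P=X(I+X)^{-1}$. ∎

A real function $F$ on an interval is *operator monotone* if $X\preceq Y$ implies $F(X)\preceq F(Y)$ for all Hermitian matrices with spectra in that interval. The functions $-1/x$ and $x^t$, $0<t\le1$, are operator monotone on $(0,\infty)$ [Bha97, Chapter V]. We need the following inequality of Hansen.

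**Theorem 2.3** (see [Han80]). *Let $F$ be continuous and operator monotone on $[0,\infty)$, with $F(0)=0$. If $\|A\|\le1$ and $X\succeq0$, then $A^*F(X)A\preceq F(A^*XA)$.*

## 3. New results

For $\theta,\kappa>0$ define
$$E(\theta,\kappa)=\frac{\sinh\kappa}{\sinh(\theta+\kappa)},\qquad R(\theta,\kappa)=\frac{\sinh\theta}{\sinh(\theta+\kappa)}.$$
The pair $(\varepsilon,r)=(E,R)$ is the unique solution of the linear system
$$\varepsilon e^{\theta}+re^{-\kappa}=1,\qquad \varepsilon e^{-\theta}+re^{\kappa}=1. \tag{3.1}$$
The map $(E,R)$ is a homeomorphism from $(0,\infty)^2$ onto the triangle $\{\varepsilon>0,\ r>0,\ \varepsilon+r<1\}$. Its inverse is given by $2\varepsilon\cosh\theta=1+\varepsilon^2-r^2$ and the second equation of (3.1).

We begin with the comparison theorem.

**Theorem 3.1.** *Let $\|A\|\le1$ and $\theta,\kappa>0$. If $\rho_{E(\theta,\kappa)}(A)\le R(\theta,\kappa)$, then*
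$$\rho_{E(t\theta,t\kappa)}(A)\le R(t\theta,t\kappa)\qquad\text{for all }0<t\le1.$$

*Proof.* Write $\varepsilon=E(\theta,\kappa)$ and $r=R(\theta,\kappa)$. We may assume $\rho_\varepsilon(A)<r$, since the general case follows by increasing $r$ slightly and passing to the limit.

Put $a=\varepsilon e^{-\theta}$, $b=\varepsilon e^\theta$, and
$$\phi(x)=\frac{r^2x}{1+x}-\varepsilon^2,\qquad \mu(x)=\frac{x+a}{x+b}.$$
We have $ab=\varepsilon^2$, and (3.1) gives $(1-a)(1-b)=r^2$ and $(1-b)/(1-a)=e^{-2\kappa}$. Consequently
$$\phi(x)+a=\frac{(1-b)(x+a)}{1+x},\qquad \phi(x)+b=\frac{(1-a)(x+b)}{1+x},$$
and so
$$\mu(\phi(x))=e^{-2\kappa}\mu(x). \tag{3.2}$$
Moreover, $\mu$ is an increasing bijection from $[0,\infty)$ onto $[e^{-2\theta},1)$.

Use tildes for the same objects formed with $(t\theta,t\kappa)$, and define
$$F(x)=\tilde\mu^{-1}\big(\mu(x)^t\big).$$
This is a continuous increasing bijection of $[0,\infty)$. It is operator monotone, because it is the composition of the operator monotone functions
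$$\mu(x)=1-\frac{b-a}{x+b},\qquad s\mapsto s^t,\qquad \tilde\mu^{-1}(s)=\frac{\tilde b-\tilde a}{1-s}-\tilde b\quad(s<1).$$
By (3.2) and its counterpart with tildes, $F(\phi(x))=\tilde\phi(F(x))$ whenever $x\ge0$ and $\phi(x)\ge0$.

Lemma 2.2 supplies $X\succ0$ and $\delta>0$ with $0\preceq A^*XA\preceq\phi(X)-\delta I$. By Theorem 2.3,
$$A^*F(X)A\preceq F(A^*XA)\preceq F(\phi(X)-\delta I)\prec F(\phi(X))=\tilde\phi(F(X)).$$
Since $F(X)\succ0$, a second application of Lemma 2.2 completes the proof. ∎

Because $x\coth x$ has positive derivative for $x>0$, both $E(t\theta,t\kappa)$ and $R(t\theta,t\kappa)$ have negative derivative in $t$. The slope $dR/dE$ of this curve at $t=1$ is
$$M(\theta,\kappa)=\frac{\kappa\sinh\theta\cosh(\theta+\kappa)-\theta\sinh\kappa}{\theta\sinh\kappa\cosh(\theta+\kappa)-\kappa\sinh\theta}.$$
The curves on which $\theta/\kappa$ is an integer belong to Jordan blocks, by a classical computation with bidiagonal Toeplitz matrices.

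**Lemma 3.2.** *Let $\kappa>0$, $\varepsilon=E(n\kappa,\kappa)$, and $r=R(n\kappa,\kappa)$. Then $\Lambda_\varepsilon(J_n)=\{|z|\le r\}$. At $z=r$ there is a pair satisfying (2.1) with $|v^*u|=1/M(n\kappa,\kappa)$.*

*Proof.* Let $x_j=\sinh((n+1-j)\kappa)$ and $y_j=\sinh(j\kappa)$ for $1\le j\le n$, so that $\|x\|=\|y\|$. The identity
$$\sinh(n\kappa)\sinh((n+1-j)\kappa)-\sinh((n+1)\kappa)\sinh((n-j)\kappa)=\sinh\kappa\,\sinh(j\kappa)$$
gives $(rI-J_n)x=\varepsilon y$. Reversing the coordinates gives $(rI-J_n)^*y=\varepsilon x$.

The matrix $(rI-J_n)^{-1}$ has nonnegative entries, and $x,y$ are positive. By the Perron–Frobenius theorem, its norm is therefore $1/\varepsilon$. The resolvent norm of $J_n$ is a strictly decreasing function of $|z|$ alone, which proves the first claim.

Now differentiate $(rI-J_n)x=\varepsilon y$ in $\kappa$ and multiply by $y^T$:
$$r'\,y^Tx+\varepsilon\,x^Tx'=\varepsilon'\|y\|^2+\varepsilon\,y^Ty'.$$
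Since $x^Tx'=y^Ty'$, we get $y^Tx/\|y\|^2=\varepsilon'/r'=1/M(n\kappa,\kappa)$. Take $u=-y/\|y\|$ and $v=x/\|x\|$. ∎

As $\kappa$ ranges over $(0,\infty)$, the value $E(n\kappa,\kappa)$ ranges over $(0,1/(n+1))$. Theorem 3.1 thus contains the following statement. If a contraction $A$ of any order satisfies $\rho_\varepsilon(A)\le\rho_\varepsilon(J_n)$ at one $\varepsilon$ in this interval, then it does so at every larger $\varepsilon$ in the interval.

**Corollary 3.3.** *Suppose $\|A\|\le1$ and $\rho_\varepsilon(A)+\varepsilon<1$. Define $\theta,\kappa$ by $E(\theta,\kappa)=\varepsilon$ and $R(\theta,\kappa)=\rho_\varepsilon(A)$. Then*
$$\operatorname{lip}\rho_\varepsilon(A)\le M(\theta,\kappa).$$
*Equality holds for $A=J_n$, for every $n$ and every $0<\varepsilon<1/(n+1)$.*

*Proof.* Letting $t\uparrow1$ in Theorem 3.1 bounds the upper right Dini derivative of $\varepsilon\mapsto\rho_\varepsilon(A)$ by $M(\theta,\kappa)$. Apply Lemma 2.1. Equality follows from Lemmas 2.1 and 3.2. ∎

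Every pair $(A,\varepsilon)$ satisfies these hypotheses after scaling. We do not claim that the bound is sharp when $\theta/\kappa$ is not an integer. For the abscissa there is no such integrality condition.

**Corollary 3.4.** *Let $\omega(A)\le0$ and $k,\theta>0$. If $\alpha_{k/\sinh\theta}(A)\le-k\coth\theta$, then*
$$\alpha_{tk/\sinh(t\theta)}(A)\le-tk\coth(t\theta)\qquad\text{for all }0<t\le1.$$

*Proof.* Replacing $A$ by $A-\delta I$ and letting $\delta\downarrow0$ at the end, we may assume that both hypotheses are strict. Then $\|I+hA\|\le1$ for small $h>0$. Since $\Lambda_{h\eta}(I+hA)=1+h\Lambda_\eta(A)$, we have
$$\rho_{h\eta}(I+hA)=1+h\alpha_\eta(A)+O(h^2)$$
uniformly for bounded $\eta$. Also,
$$E(\theta,hk)=\frac{hk}{\sinh\theta}+O(h^2),\qquad R(\theta,hk)=1-hk\coth\theta+O(h^2).$$
By continuity of $\alpha_\eta(A)$ in $\eta$, Theorem 3.1 applies to $I+hA$ with parameters $(\theta,hk)$ when $h$ is small. Subtract one from both sides of its conclusion, divide by $h$, and let $h\to0$. ∎

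We can now prove our main result on the abscissa.

**Theorem 3.5.** *Let $\varepsilon>0$ and $\theta\ge0$, and suppose that*
$$\omega(A)-\alpha_\varepsilon(A)\le\varepsilon\cosh\theta. \tag{3.3}$$
*Then the following hold.*

1. *$\alpha_\varepsilon(B)\le\alpha_\varepsilon(A)+L(\theta)\|B-A\|$ for every matrix $B$ of the same order.*
2. *$\operatorname{lip}\alpha_\varepsilon(A)\le L(\theta)$.*
3. *At every rightmost point of $\Lambda_\varepsilon(A)$, every pair of unit vectors satisfying (2.1) has $|v^*u|\ge1/L(\theta)$.*

*For every $\varepsilon>0$ and $\theta\ge0$, each assertion fails for some real matrix satisfying (3.3) if $L(\theta)$ is replaced by a smaller positive number.*

*Proof.* For the three bounds it suffices, by continuity of $L$, to treat $\theta>0$. Add a real multiple of $I$ to $A$ so that $\alpha_\varepsilon(A)=-\varepsilon\cosh\theta$. Then $\omega(A)\le0$, and Corollary 3.4 applies with $k=\varepsilon\sinh\theta$. At $t=1$,
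$$\frac{d}{dt}\frac{t}{\sinh t\theta}=-\frac{\theta\cosh\theta-\sinh\theta}{\sinh^2\theta},\qquad \frac d{dt}(-t\coth t\theta)=-\frac{\sinh\theta\cosh\theta-\theta}{\sinh^2\theta}.$$
Hence the upper right Dini derivative of $\eta\mapsto\alpha_\eta(A)$ at $\eta=\varepsilon$ is at most $L(\theta)$.

Condition (3.3) persists when $\varepsilon$ increases, so the same derivative bound holds at every $\eta\ge\varepsilon$. Therefore
$$\alpha_{\varepsilon+\delta}(A)\le\alpha_\varepsilon(A)+L(\theta)\delta\qquad(\delta\ge0).$$
Assertion 1 follows from (2.3), and assertions 2 and 3 follow from Lemma 2.1.

The same two facts show that, for any constant, assertion 1 implies assertions 2 and 3, and that these two are equivalent. It therefore suffices to prove that assertion 3 is sharp.

Suppose first that $\theta>0$. Put
$$\kappa=\frac{\theta}{n+1},\qquad A_n=\frac{\varepsilon}{E(n\kappa,\kappa)}\,J_n.$$
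By Lemma 3.2 and $\omega(J_n)\le1$,
$$\frac{\omega(A_n)-\alpha_\varepsilon(A_n)}{\varepsilon}\le\frac{\sinh((n+1)\kappa)-\sinh(n\kappa)}{\sinh\kappa}=\frac{\cosh(\theta-\kappa/2)}{\cosh(\kappa/2)}\le\cosh\theta.$$
Thus $A_n$ satisfies (3.3). It has a pair with $1/|v^*u|=M(n\kappa,\kappa)$, and this tends to $L(\theta)$ as $n\to\infty$.

For $\theta=0$ we may scale so that $\varepsilon=1$. Consider
$$A=\begin{pmatrix}0&a\\-a&-b\end{pmatrix},\qquad a,b>0. \tag{3.4}$$
Here $\omega(A)=0$, and the squared singular values of $A-zI$ are the roots $s$ of
$$q(z,s)=s^2-(2a^2+|z|^2+|z+b|^2)s+|z^2+bz+a^2|^2.$$
Take $a^2=12$ and $b=6$. Then $q(-1+iy,1)=y^4$. The larger singular value is at least $a>1$, so $\sigma_2(A-zI)\ge1$ on $\operatorname{Re}z=-1$, with equality at $z=-1$. The eigenvalues have real part $-3$, so the maximum principle gives $\alpha_1(A)=-1$. Hence (3.3) holds.

At $(z,s)=(-1,1)$, the derivatives of $q$ in $s$ and $\operatorname{Re}z$ are $-48$ and $48$. Thus $|v^*u|=|\nabla_z\sigma_2(A-zI)|=1/2=1/L(0)$. ∎

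*Remark.* Theorem 3.5 bounds the modulus by $2$ whenever $\omega(A)-\alpha_\varepsilon(A)\le\varepsilon$. One might try to refine this by allowing imaginary $\theta$, which would predict the bound $\pi/2$ when $\omega(A)=\alpha_\varepsilon(A)$. That bound is false. In (3.4), take $a=1$, $b^2=12/5$, and $\varepsilon^2=6/25$. Then $q(iy,\varepsilon^2)=(y^2-1/25)^2$, so $\alpha_\varepsilon(A)=0$. At $z=\pm i/5$ the two derivatives of $q$ are $-4$ and $8b/5$, which gives $\operatorname{lip}\alpha_\varepsilon(A)=\sqrt{5/2}>\pi/2$.

We turn to matrices of a prescribed order. The exact constant for small $\varepsilon$ comes from the following extremal problem. The use of the function $h$ in its proof follows the density of states estimate of [DS83].

**Lemma 3.6.** *Let $p$ be a polynomial of degree $n\ge1$ with leading coefficient $a$. Suppose $|p(0)|=1$ and $|p(w)|\ge1$ for $\operatorname{Re}w\ge0$. Then*
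$$|p'(0)|\ge\frac n2\,(2|a|)^{1/n}.$$
*Equality holds for the monic polynomial $p_*$ defined by*
$$p_*(iy)=i^n\big(T_n(y/b)-iU_{n-1}(y/b)\big),\qquad b=2^{1-1/n},$$
*where $T_n$ and $U_{n-1}$ are the Chebyshev polynomials of the first and second kinds.*

*Proof.* All zeros of $p$ have negative real part. A continuous argument $\psi(y)$ of $p(iy)$ therefore increases by $n\pi$ along the real line. Since $|p(iy)|$ has a minimum at zero, $|p'(0)|=\psi'(0)$.

Multiply $p$ by a unimodular constant so that $p(iy)$ has leading coefficient $|a|e^{i\varphi}$, with $|\varphi|<\pi/2$ and $p(0)\ne\pm1$. We may take $\varphi$ arbitrarily close to zero. Let $T$ be the real polynomial equal to $\operatorname{Re}p(iy)$ for real $y$. Its leading coefficient is $a_0=|a|\cos\varphi$, and
$$|T(0)|<1,\qquad \frac{|T'(0)|}{\sqrt{1-T(0)^2}}=\psi'(0). \tag{3.5}$$

We may take $\psi$ to run from $\varphi-n\pi$ to $\varphi$. Where it equals $-j\pi$, for $1\le j\le n-1$, we have $(-1)^jT\ge1$. Together with the behavior at $\pm\infty$, this shows that $T-\cos\tau$ has $n$ distinct real roots $y_1(\tau)<\dots<y_n(\tau)$ for each $0<\tau<\pi$.

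For $\operatorname{Im}y>0$ define, with principal logarithms,
$$\gamma(y)=\log(2a_0)+\frac1\pi\int_0^\pi\sum_{j=1}^n\log\big(y-y_j(\tau)\big)\,d\tau .$$
Then $0<\operatorname{Im}\gamma<n\pi$. Also $T(y)\notin[-1,1]$, and
$$\operatorname{Re}\gamma=\frac1\pi\int_0^\pi\log|2(T-\cos\tau)|\,d\tau=\log\big|T+\sqrt{T^2-1}\big|>0,$$
where the branch is the one making the modulus exceed one. Comparing behavior at infinity gives $e^\gamma=T+\sqrt{T^2-1}$, so $\cosh\gamma=T$.

The analytic function $h=2\cosh(\gamma/n)$ satisfies
$$\operatorname{Im}h=2\sinh(\operatorname{Re}\gamma/n)\,\sin(\operatorname{Im}\gamma/n)>0,$$
and $h(y)/y\to(2a_0)^{1/n}$ as $y\to i\infty$. The Nevanlinna representation of a self-map of the upper half-plane now gives $\operatorname{Im}h(y)\ge(2a_0)^{1/n}\operatorname{Im}y$. In particular,
$$2\sinh\big(\operatorname{Re}\gamma(i\eta)/n\big)\ge(2a_0)^{1/n}\eta\qquad(\eta>0).$$
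By (3.5), $\gamma$ extends analytically to zero, with $\operatorname{Re}\gamma(0)=0$ and $|\gamma'(0)|=\psi'(0)$. Dividing by $\eta$ and letting $\eta\to0$ yields $2\psi'(0)/n\ge(2a_0)^{1/n}$. Letting $\varphi\to0$ proves the inequality.

For the equality case, note that $T_n(x)/U_{n-1}(x)=nT_n(x)/T_n'(x)$ has imaginary part of the same sign as $\operatorname{Im}x$. Hence all zeros of $p_*$ have negative real part. For real $x=y/b$,
$$|p_*(iy)|^2=T_n(x)^2+U_{n-1}(x)^2=1+x^2U_{n-1}(x)^2.$$
So $p_*$ satisfies the hypotheses, by the maximum principle for $1/p_*$. One of $T_n'(0)$ and $U_{n-1}'(0)$ vanishes, and the other has modulus $n$. Thus $|p_*'(0)|=n/b$, as required. ∎

Define the worst-case moduli on the unit ball by
$$K_n^f(\varepsilon)=\sup\{\operatorname{lip}f_\varepsilon(A):A\in\mathbb C^{n\times n},\ \|A\|\le1\},\qquad f\in\{\alpha,\rho\}.$$

**Theorem 3.7.** *(a) Let $n\ge1$, $0<\varepsilon\le1/e$, and $m=\min\{n,\lfloor\log(1/\varepsilon)\rfloor\}$. Then*
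$$\frac{\varepsilon^{1/m-1}}{m}\le K_n^\rho(\varepsilon)\le K_n^\alpha(\varepsilon)\le23\,\frac{\varepsilon^{1/m-1}}m.$$
*(b) For each fixed $n$, as $\varepsilon\to0$,*
$$K_n^\rho(\varepsilon)\sim K_n^\alpha(\varepsilon)\sim\frac1n\left(\frac2\varepsilon\right)^{1-1/n}.$$

*Proof.* Multiplying $A$ by a unimodular scalar turns any outermost point of its pseudospectrum into a rightmost point. By Lemma 2.1, $K_n^\rho\le K_n^\alpha$. It is therefore enough to prove upper bounds for the abscissa and lower bounds for the radius.

Given a triple satisfying (2.1), set $g(\zeta)=\varepsilon v^*(A-\zeta I)^{-1}u$. Then
$$g(z)=1,\qquad |g'(z)|=|v^*u|/\varepsilon. \tag{3.6}$$
If $z$ is rightmost, $g$ is analytic with $|g|\le1$ on $\operatorname{Re}\zeta\ge\operatorname{Re}z$. If $z$ is outermost, the same holds on $|\zeta|\ge|z|$.

*Upper bound in (a).* Let $z$ be rightmost. Suppose $s,t>0$ and $|g|\le e^{-s}$ on the line $\operatorname{Re}\zeta=\operatorname{Re}z+t$. The three-lines theorem gives $|g(z+x)|\le e^{-sx/t}$ for $0\le x\le t$. By (3.6),
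$$1/|v^*u|\le t/(\varepsilon s). \tag{3.7}$$

A point $\zeta$ on this line has distance $d\ge t$ from the spectrum, so
$$\|(A-\zeta I)^{-1}\|\le\frac{\|A-\zeta I\|^{n-1}}{|\det(A-\zeta I)|}\le\frac{(2+d)^{n-1}}{d^n}\le(1+2/t)^n.$$
If $m=n$, then $\varepsilon^{1/n}\le1/e$. Choose $t$ by $1+2/t=e^{-1/2}\varepsilon^{-1/n}$. Then $0<t<9\varepsilon^{1/n}$, and (3.7) holds with $s=n/2$, which proves the bound.

If $m<n$, choose $t=3$. Since $\operatorname{Re}z\ge-1$, the resolvent has norm at most one on the line, so we may take $s=m$. In this case $\varepsilon^{1/m}\ge e^{-2}$, and the bound follows from $3e^2<23$.

*Lower bound in (a).* Take $A=J_m\oplus0$ and an outermost point $z$. Inserting $\varepsilon$ in the bottom left corner of $J_m$ shows that $|z|\ge\varepsilon^{1/m}$. Here $g$ is a polynomial of degree at most $m$ in $1/\zeta$, bounded by one on $|\zeta|=|z|$. Bernstein's inequality gives $|g'(z)|\le m/|z|$. Now use (3.6) and Lemma 2.1.

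For (b), put $h=\varepsilon^{1/n}$ and write
$$G(w)=g(z+hw)=\frac{N(w)}{p(w)},$$
where
$$p(w)=\varepsilon^{-1}\det((z+hw)I-A),\qquad N(w)=-v^*\operatorname{adj}((z+hw)I-A)\,u.$$
The polynomial $p$ is monic of degree $n$, and $N(0)=p(0)$. Uniformly over contractions, $N(0)$ is bounded and all other coefficients of $N$ are $O(h)$. By (3.6),
$$D:=\varepsilon^{1/n-1}|v^*u|=|G'(0)|=\frac{|p'(0)-N'(0)|}{|p(0)|}. \tag{3.8}$$

*Upper bound in (b).* Consider a sequence of contractions and rightmost triples along which $\varepsilon\to0$ and $D$ has a finite limit. We must show that $\lim D\ge n2^{1/n-1}$. Pass to a subsequence on which $A\to A_0$, $z\to\lambda$, and $N$ tends to a constant $N_0$.

Since $|G|\le1$ on the right half-plane and $G(0)=1$, Julia's lemma gives
$$\frac{|1-G(w)|^2}{1-|G(w)|^2}\le\frac{D|w|^2}{2\operatorname{Re}w}\qquad(\operatorname{Re}w>0).$$
Fix $w_0>0$ with $Dw_0\le1$ along the sequence. Then $|G(w_0)|\ge1/3$, so $|p(w_0)|\le3|N(w_0)|$.

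All zeros of $p$ lie in the left half-plane, hence at distance at least $w_0$ from $w_0$. It follows that $N_0\ne0$ and that the zeros stay bounded. Along a further subsequence, $p$ tends to a monic polynomial $p_0$ of degree $n$.

Boundedness of the zeros also shows that $\lambda$ is the only eigenvalue of $A_0$. Hence $\operatorname{adj}(\lambda I-A_0)=(A_0-\lambda I)^{n-1}$. In a Schur basis this matrix has at most one nonzero entry, the product of the superdiagonal entries of the contraction $A_0$. Therefore $|N_0|\le1$.

The polynomial $p_0/N_0$ satisfies the hypotheses of Lemma 3.6 and has leading coefficient of modulus at least one. By (3.8),
$$\lim D=|p_0'(0)/N_0|\ge n2^{1/n-1}.$$

*Lower bound in (b).* For $n=1$ both moduli equal one, so let $n\ge2$. For $\delta>0$, let $p_\delta$ be the monic polynomial with zeros $w_1,\dots,w_n$ in the open left half-plane such that
$$|p_\delta(iy)|^2=|p_*(iy)|^2+\delta y^2\qquad(y\in\mathbb R).$$
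It is obtained by factoring the positive polynomial on the right, and $p_\delta\to p_*$ as $\delta\to0$. By the maximum principle, zero is the unique rightmost point of $S=\{w:|p_\delta(w)|\le1\}$.

Fix $\delta$. For small $h$, the matrix
$$A=\sqrt h\,I+h\operatorname{diag}(w_1,\dots,w_n)+\big(1-\sqrt h-h\max_j|w_j|\big)J_n$$
is a contraction. At $\zeta=\sqrt h+hw$ we have $\det(\zeta I-A)=\varepsilon p_\delta(w)$, while $\operatorname{adj}(\zeta I-A)\to J_n^{\,n-1}$ locally uniformly in $w$. Consequently
$$\frac{\sigma_n(A-\zeta I)}{\varepsilon}=\frac{|p_\delta(w)|}{\|\operatorname{adj}(\zeta I-A)\|}\longrightarrow|p_\delta(w)|\quad\text{locally uniformly.} \tag{3.9}$$

The sets $S_\varepsilon=\{w:\sqrt h+hw\in\Lambda_\varepsilon(A)\}$ are uniformly bounded. Indeed, if $d=\min_j|w-w_j|>n$, the terminating Neumann series gives
$$\varepsilon\|(A-\zeta I)^{-1}\|\le\varepsilon\sum_{k=1}^n(hd)^{-k}\le n/d<1.$$
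By (3.9), every limit of points of $S_\varepsilon$ lies in $S$. Also, every point with $|p_\delta(w)|<1$ eventually lies in $S_\varepsilon$, and such points exist arbitrarily near zero.

Since $|\zeta|=\sqrt h+h\operatorname{Re}w+O(h^{3/2})$ for bounded $w$, any outermost points $z=\sqrt h+hw_\varepsilon$ must satisfy $w_\varepsilon\to0$. In (3.8) we have $p(w)=p_\delta(w_\varepsilon+w)$, so $D\to|p_\delta'(0)|$. Lemma 2.1 yields
$$\liminf_{\varepsilon\to0}\varepsilon^{1-1/n}K_n^\rho(\varepsilon)\ge1/|p_\delta'(0)|.$$
As $\delta\to0$, the right side tends to $2^{1-1/n}/n$. ∎

For comparison, Corollary 3.3 with $\kappa\to\infty$ gives $\operatorname{lip}\rho_\varepsilon(J_n)\sim n^{-1}\varepsilon^{1/n-1}$. For $\varepsilon<1/(n+1)$, the Jordan block has the largest modulus among all contractions with its own pseudospectral radius. Among all contractions of its own order, it falls short asymptotically by the factor $2^{1-1/n}$.

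## References

[Bha97] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[BLO03] J. V. Burke, A. S. Lewis, and M. L. Overton, *Optimization and pseudospectra, with applications to robust stability*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 80–104.

[CGJ26] H. Cornean, H. Garde, and A. Jensen, *On the directional growth of the resolvent norm*, arXiv:2602.18211, 2026.

[DS83] P. Deift and B. Simon, *Almost periodic Schrödinger operators III. The absolutely continuous spectrum in one dimension*, Comm. Math. Phys., 90 (1983), pp. 389–411.

[GA94] P. Gahinet and P. Apkarian, *A linear matrix inequality approach to $H_\infty$ control*, Internat. J. Robust Nonlinear Control, 4 (1994), pp. 421–448.

[GO12] M. Gürbüzbalaban and M. L. Overton, *Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Optim., 22 (2012), pp. 281–285.

[Han80] F. Hansen, *An operator inequality*, Math. Ann., 246 (1980), pp. 249–250.

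[HSV24] B. Helffer, J. Sjöstrand, and J. Viola, *Discussing semigroup bounds with resolvent estimates*, Integral Equations Operator Theory, 96 (2024).

[LP08] A. S. Lewis and C. H. J. Pang, *Variational analysis of pseudospectra*, SIAM J. Optim., 19 (2008), pp. 1048–1072.

[LP09] A. S. Lewis and C. H. J. Pang, *Lipschitz behavior of the robust regularization*, SIAM J. Control Optim., 48 (2009); arXiv:0810.0098.

[TE05] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.

[Wei21] D. Wei, *Diffusion and mixing in fluid flow via the resolvent estimate*, Sci. China Math., 64 (2021), pp. 507–518.
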